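# Planning Plug-In Hybrid Routes Under Random Energy Demand: A Quasi-Polynomial Approximation Scheme with Regenerative Braking and a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fix the route of a plug-in hybrid electric vehicle before its energy demand is known. Each traversal of a road segment draws an independent demand from an arbitrary, explicitly given distribution on the integers. Negative demand recharges a finite battery, and the engine supplies energy at a convex, piecewise linear cost. The power split along the route is optimized with knowledge of the realized demands. If engine energy has a single price, this preview is unnecessary. Let $N$ bound the input length, the number of segments in a route, and the magnitudes of the integer data. We give a deterministic algorithm with running time $2^{(\log N/\epsilon)^{O(1)}}$ that minimizes either expected gasoline consumption or the probability of ever overdrawing the battery, within a factor $1+\epsilon$ plus an additive $1/N$. The battery capacity is not relaxed. We also prove that minimizing expected gasoline is strongly NP-hard. For the probability objective, no algorithm polynomial in $N$ can distinguish an optimum of at most 1% from one of at least 99%, unless FPT = W[1].

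**Keywords:** energy-efficient routing • plug-in hybrid electric vehicles • stochastic routing • approximation schemes

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) makes decisions at two levels. A planner chooses the route, and an energy management system divides the work between engine and battery along that route. The levels interact, because the value of a road depends on how well the battery can be used on it.

Nejad et al. (2017) formalized the upper level as the energy-efficient routing problem (EERP). They gave exact algorithms and a fully polynomial time approximation scheme (FPTAS) for known, nonnegative consumptions. They proposed two extensions: coupling the planner to the energy management system, and making the problem stochastic. They expected the second to be strongly NP-hard.

We treat a two-stage model with both features, and we include regenerative braking. This changes the battery constraint. Without recovery, the battery suffices if one sum of demands is small enough. With recovery, energy offered to a full battery is lost, so *every stretch of the route* imposes its own constraint. A route with $h$ segments has about $h^2/2$ dependent random constraints, and the order of the segments matters.

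Label-setting methods do not handle this directly. A partial route leaves behind a probability distribution of the state of charge (SOC), and exponentially many distributions can be undominated. Rounding the distribution at each node is no remedy: a coarse rounding accumulates error, and a fine one leaves exponentially many labels.

### 1.1. Our Contribution

We introduce the stochastic EERP (SEERP), defined in Section 2. Routes are walks with a bounded number of arcs, and different traversals have independent outcomes. Write $\Gamma(P)$ for the expected gasoline consumption of route $P$, $R(P)$ for its probability of overdrawing the battery, and $c(P)$ for its planned gasoline consumption. Let $N$ bound the input length, the route length, and the magnitudes of the integer data.

Our main result, Theorem 3, computes in time $2^{(\log N/\epsilon)^{O(1)}}$ a set of routes with the following property. For every route $P$, the set contains a route $P'$ such that

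$$
\Gamma(P')\le(1+\epsilon)\Gamma(P)+\frac1N,\qquad R(P')\le(1+\epsilon)R(P)+\frac1N,\qquad c(P')\le c(P). \tag{1}
$$

The network may have cycles, and we assume nothing about the shapes or moments of the distributions. The additive term can be reduced by choosing a larger $N$.

The main tool is a replacement principle (Lemma 6). We give each subroute a signature of polylogarithmic length. Any number of subroutes can be replaced simultaneously by others with the same signatures, and the relative error grows only logarithmically with their number.

We also prove three limits.

- Minimizing $\Gamma$ is strongly NP-hard, as Nejad et al. anticipated.
- For $R$, quasi-polynomial time cannot be improved to polynomial time for fixed $\epsilon$, unless FPT = W[1].
- Without the additive term, any constant-factor approximation of $\Gamma$ or $R$ is NP-hard.

To our knowledge, (1) is the first approximation scheme for choosing a route in advance with a finite rechargeable battery and general random demands. It also applies to routing through time windows with random travel times.

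### 1.2. Related Work

Deterministic hybrid routing is closely related to the restricted shortest path problem. That problem has an FPTAS (Hassin 1992) and faster bicriteria schemes (Ashvinkumar, Bernstein, and Karczmarz 2025), now in near-linear time (Ashvinkumar 2026). Schwan and Strehler (2016) gave an FPTAS with recharging and a finite battery, under conditions that exclude cycles. Chau, Elbassioni, and Tseng (2016) and Houshmand et al. (2020) combined path planning with powertrain decisions. Spinelli et al. (2025) studied electric vehicle routing under uncertain consumption using scenarios. Halman et al. (2014) gave schemes for monotone stochastic dynamic programs. There, all decisions may depend on the current state, whereas our route must be the same in every state.

The closest approximation results concern a single random sum. Nikolova et al. (2006) treated on-time paths with Gaussian lengths. Kleinberg, Rabani, and Tardos (2000) gave approximation algorithms for the chance-constrained knapsack. For general distributions, Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) obtained schemes that enlarge the capacity. De (2018) kept the capacity exact for Bernoulli, common-support, and hypercontractive sizes; see also De, Khanna, and White (2025). The distribution of the total demand does not determine either of our objectives (Section 2.1).

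Several ingredients have precedents. Constant-size summaries of deterministic subroutes are used for batteries (Eisner, Funke, and Storandt 2011) and time windows (Vidal et al. 2013). Lemma 2 uses the greedy property of flows with several sources (Megiddo 1974). Matching a few statistics by dynamic programming appears in Li and Yuan (2013) and De (2018). The truncated second moment in Lemma 5 comes from the theory of concentration functions (Esseen 1968). Lemma 6 is in the spirit of invariance principles for polytopes (Harsha, Klivans, and Meka 2012; O'Donnell, Servedio, and Tan 2022). Those give additive error for well-behaved coordinates. We use the interval structure to obtain relative error, up to a tiny additive term, for arbitrary coordinates.

### 1.3. Organization

Section 2 defines the problem and proves the hardness results. Section 3 evaluates a given route exactly. Section 4 presents and analyzes the approximation scheme. Section 5 gives applications, and Section 6 concludes.

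## 2. Stochastic Energy-Efficient Routing Problem for PHEV

We are given a directed multigraph $G=(V,A)$, distinct nodes $O$ and $D$, an integer battery capacity $B$, an initial SOC $C\in\{0,\dots,B\}$, and a bound $H$. A *route* is a walk from $O$ to $D$ with at most $H$ arcs. We assume that one exists. Parallel arcs can represent different planned operating modes.

Each arc has a finite list of *outcomes* with rational probabilities. An outcome consists of two parts:

- an integer energy demand $x$, which is negative when energy is recovered;
- a convex, nondecreasing, piecewise linear function $g:[0,\infty)\to[0,\infty)$ with integer breakpoints, slopes, and value $g(0)$.

Here $g(0)$ is the gasoline used by the planned mode, and $g(y)$ is the gasoline used if the engine supplies $y$ additional units of energy. Every traversal draws its outcome independently, including repeated traversals of an arc.

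For outcomes $(x_1,g_1),\dots,(x_h,g_h)$ along a route, a supply vector $y\ge0$ is *feasible* if

$$
b_0=C,\qquad b_t=\min\{B,\ b_{t-1}-x_t+y_t\}\ge0\quad(t=1,\dots,h). \tag{2}
$$

Define

$$
\Gamma(P)=\mathbb E\min_{y\text{ feasible}}\sum_t g_t(y_t),\qquad R(P)=\Pr[y=0\text{ is infeasible}],\qquad c(P)=\sum_t\mathbb E\,g_t(0).
$$

For a PHEV, the *risk* $R(P)$ is the probability that unplanned engine energy is needed. For a battery electric vehicle, it is the probability of being stranded.

**Definition 1 (SEERP).** Find a route minimizing $\Gamma$. In the risk version, find a route minimizing $R$.

Throughout, $N\ge2$ is an integer that is at least the input length, $H$, $B$, and the absolute value of every demand, breakpoint, slope, and value $g(0)$. Probabilities may be written in binary. We write $z^+=\max\{z,0\}$.

The EERP with integer weights is a deterministic special case. Set $B=C$, and let $\rho$ exceed the sum of all gasoline weights. Give electric arcs $x=w^e$ and $g(y)=\rho y$, and give gasoline arcs $x=0$ and $g(y)=w^g+\rho y$.

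In both reductions below, $C=B$ and $g(y)=y$. A random arc either *fires*, with a stated demand, or has demand zero.

**Theorem 1.** *SEERP is strongly NP-hard, even on acyclic networks with nonnegative demands.*

**Proof.** We reduce from unweighted Max-Cut (Garey and Johnson 1979). Replace each edge by its two orientations, numbered $e=1,\dots,M$, and set $B=6M+2$.

The network has one stage for each vertex $v$, and the stages are in series. A stage has two parallel paths, corresponding to $s_v\in\{0,1\}$. A path contains the following arcs:

- for each $e$ leaving $v$, two arcs with *offsets* $3e\pm(1-s_v)$;
- for each $e$ entering $v$, two arcs with offsets $-3e\pm s_v$.

Every route has $n=4M$ arcs. An arc with offset $o$ fires with probability $p=1/(2n^4B)$ and demand $B/2+o\in[0,B]$.

Gasoline consumption is $(\sum_t x_t-B)^+$, which is zero if at most one arc fires. Three or more fire with probability at most $n^3p^3$, and consumption never exceeds $nB$. Hence

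$$
\Gamma=p^2(1-p)^{n-2}\sum_{\text{pairs of arcs}}(o+o')^++\tau,\qquad 0\le\tau\le p^2/2.
$$

The arcs form groups of two, with centers $\pm3e$. The pair within a group contributes a constant. If the centers of two groups do not cancel, their sum has absolute value at least 3. All four offset sums then have the same sign, so their total contribution is also independent of $s$.

The two groups of $e=(u,v)$ contribute 0 if $(s_u,s_v)=(1,0)$, and 2 otherwise. The sum over pairs is therefore a constant minus twice the cut size. Since $2p^2(1-p)^{n-2}\ge p^2$, an optimal route gives a maximum cut. All numbers, including $1/p$, are polynomially bounded. □

**Theorem 2.** *The following hold on acyclic networks.*

*(a) Fix an integer $s\ge3$. Unless FPT = W[1], no algorithm polynomial in $N$ distinguishes $\min R\le1/s$ from $\min R\ge1-1/s$. Under the exponential time hypothesis (ETH), no algorithm does so in time $2^{O((\log N)^\kappa)}$ with $\kappa<3/2$.*

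*(b) With probabilities in binary, approximating $\min\Gamma$ or $\min R$ within any constant factor, with no additive term, is NP-hard. This holds even when $N$ is polynomial in the input length.*

**Proof.** We reduce from Multicolored Clique, which is NP-hard and W[1]-hard (Fellows et al. 2009). There are $k\ge2$ vertex classes, each numbered within $\{0,\dots,d-1\}$. We may assume that every two classes are joined by some edge.

A *gadget* is a series of stages with parallel paths. Its first stages choose a vertex from each class. Its remaining stages choose an edge between each pair of classes. A chosen vertex $v$ equals the corresponding endpoint $w$ of a chosen edge exactly when $v\le w$ and $d-1-v\le d-1-w$.

Thus the choices describe a clique exactly when $n=2k(k-1)$ tests $a_i\le b_i$ all hold. Here $a_i,b_i\in\{0,\dots,d-1\}$, each $a_i$ depends on one vertex choice, and each $b_i$ depends on one edge choice.

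Set $B=n(n+1)d$, and let $w\ge2$ be an integer chosen below. The path for a choice has one arc for each value it determines.

- The *left* arc for $a_i$ fires with probability $w^{-(2n+i)}$ and demand $id+a_i$.
- The *right* arc for $b_j$ fires with probability $w^{-(5n-j)}$ and demand $B-jd-b_j$.

Starting with a full battery, the gadget fails exactly when its total demand exceeds $B$. Left arc $i$ and right arc $j$ together exceed $B$ exactly when $i>j$, or when $i=j$ and $a_i>b_i$. If there is no clique, every choice violates a test, so the failure probability is at least $w^{-7n}$.

Now suppose the choices describe a clique. All left arcs together demand at most $B$, and so does a single right arc. Failure therefore requires two right arcs, or two left arcs and a right arc, or a left-right pair with $i>j$. Its probability is at most

$$
n^2w^{-8n}+n^3w^{-8n}+n^2w^{-7n-1}\le3n^3w^{-7n-1}.
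$$

For (b), use one gadget. Then $R\le\Gamma\le2nB\,R$ for every route. Taking $w$ to be a large constant multiple of $n^4B$ gives any desired constant gap, and the probabilities have polynomially many bits.

For (a), take $w=3n^3s^2$. Place $sw^{7n}$ gadgets in series, separated by arcs with deterministic demand $-B$. A clique gives risk at most $1/s$ by the union bound. Without a clique, every route has risk at least $1-e^{-s}\ge1-1/s$. We can take $N=2^{O(k^2\log k)}d^{O(1)}$, so a polynomial algorithm would give FPT = W[1].

Finally, take a 3-coloring instance with $\nu$ vertices and split them evenly into $k=\lceil\nu^{1/3}\rceil$ groups. Let each class consist of the proper colorings of one group, and join compatible colorings. Then $\log N=O(\nu^{2/3}\log\nu)$. An exponent $\kappa<3/2$ would solve 3-coloring in time $2^{o(\nu)}$, contradicting ETH (Impagliazzo, Paturi, and Zane 2001). □

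### 2.1. Illustrative Example

Let $B=C=2$ and $g(y)=y$. Two routes each contain a descent with demand $-2$ and two arcs whose demands are 0 or 2 with equal probability.

On the first route, the descent comes first and its energy is lost. This route has $R=1/4$ and $\Gamma=1/2$. On the second, the descent lies between the random arcs, and $R=\Gamma=0$.

The routes have the same distribution of total demand. Both also appear to need no gasoline if demands are replaced by their means.

## 3. Exact Evaluation of a Route

We first reduce both objectives to one quantity, the energy deficit. We then express the deficit of a route through four numbers for each of its subroutes.

### 3.1. Deficit and Optimal Power Split

For a demand sequence $x$, the *deficit* $\Delta(x)$ is the minimum of $\sum_t y_t$ over feasible $y$.

**Lemma 1.** *Set $(d_0,z_0)=(0,B-C)$ and*

$$
d_t=\max\{d_{t-1},\,z_{t-1}+x_t-B\},\qquad z_t=\max\{d_{t-1},\,z_{t-1}+x_t\}. \tag{3}
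$$

*Then $\Delta(x)=d_h$. The minimum is attained by $y_t=(x_t-b_{t-1})^+$.*

**Proof.** For feasible $y$, let $Y_t=y_1+\dots+y_t$ and $u_t=B-b_t\in[0,B]$. By (2),

$$
Y_t+u_t\ge\max\{Y_{t-1},\,Y_{t-1}+u_{t-1}+x_t\},\qquad Y_t\ge\max\{Y_{t-1},\,Y_{t-1}+u_{t-1}+x_t-B\}.
$$

Induction gives $Y_t\ge d_t$ and $Y_t+u_t\ge z_t$. The stated rule is feasible and makes both displayed inequalities equalities. □

If all outcomes have $g(y)=g(0)+\rho y$ with a common $\rho$, this rule is an optimal power split. It uses no information about later arcs. Also, deficits are integers, so $R(P)=\mathbb E\min\{\Delta(x),1\}$.

For general costs, suppose that all slopes belong to a list $0=\pi_0<\pi_1<\dots<\pi_r$. Let $y_t^q\in\mathbb Z_{\ge0}\cup\{\infty\}$ be the total length of the pieces of $g_t$ with slope at most $\pi_q$. Define

$$
x_t^q=\max\{x_t-y_t^q,\,-B\}. \tag{4}
$$

This is the demand left after buying all energy priced at most $\pi_q$. The truncation is harmless, because a gain of $B$ already fills the battery.

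**Lemma 2.** *For every sequence of outcomes,*

$$
\min_{y\text{ feasible}}\sum_tg_t(y_t)=\sum_tg_t(0)+\sum_{q=0}^{r-1}(\pi_{q+1}-\pi_q)\,\Delta(x^q).
$$

**Proof.** We have $g_t(y)=g_t(0)+\sum_{q<r}(\pi_{q+1}-\pi_q)(y-y_t^q)^+$. If $y$ is feasible for $x$, then $(y-y^q)^+$ is feasible for $x^q$. This gives "$\ge$."

For the converse, form a flow network with a source, a sink, and nodes $1,\dots,h$. It has the following arcs:

- a storage arc of capacity $B$ from each $t<h$ to $t+1$, and one of capacity $C$ from the source to node 1;
- an arc of capacity $x_t^+$ from $t$ to the sink;
- an arc of capacity $(-x_t)^+$ and an *engine arc* of capacity $y_t$, both from the source to $t$.

The vector $y$ is feasible exactly when some flow saturates all sink arcs. To see this, write $f_t$ for the storage flow into $t+1$, with $f_h=0$. A saturating flow has $f_t\le b_t$ by induction, so $b_t\ge0$. Conversely, for feasible $y$, the recursion $f_{t-1}=(f_t+x_t-y_t)^+$ gives $f_{t-1}\le b_{t-1}$ and defines a saturating flow.

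With engine capacities $y^q$, the maximum flow is at least $\sum_tx_t^+-\Delta(x^q)$, since adding $\Delta(x^q)$ units of capacity permits saturation.

Compute maximum flows for $q=0,\dots,r$ in turn, augmenting along simple paths. Such augmentations never decrease the flow on an arc leaving the source. Since $y_t^r=\infty$, the final engine flows form a feasible vector $y$. At most $\Delta(x^q)$ units are added after step $q$. Hence $\sum_t(y_t-y_t^q)^+\le\Delta(x^q)$ for all $q$ simultaneously, which gives "$\le$." □

For a given route, the distribution of $(d_t,z_t)$ can be propagated exactly through (3). Taking $\pi_q=q$ for $0\le q\le N$, we can therefore compute $\Gamma(P)$ and $R(P)$ in time polynomial in $N$.

### 3.2. Summaries of Subroutes

Recursion (3) is linear in the max-plus algebra. A nonempty sequence of demands therefore acts on $(d,z)$ by a $2\times2$ max-plus matrix. Subtracting its first diagonal entry $I$ from the other entries, we write this action as

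$$
d\leftarrow I+\max\{d,\,z+W\},\qquad z\leftarrow I+\max\{d+U,\,z+S\}. \tag{5}
$$

Both right-hand sides use the old values. We call $(I,U,W,S)$ the *summary* of the sequence. It does not depend on $C$.

A single demand $x$ has summary $(0,0,x-B,x)$. Consequently $I\ge0$ for every sequence. For $h$ demands in $[-N,N]$, all four entries are integers of absolute value at most $4Nh$, and $I\le2Nh$.

**Lemma 3.** *Split a demand sequence into $k$ consecutive blocks with summaries $(I_i,U_i,W_i,S_i)$, and put $U_0=B-C$. Then*

$$
\Delta=\sum_{i=1}^kI_i+\max_{\mathcal I}\sum_{[i,j]\in\mathcal I}\big(U_i+S_{i+1}+\dots+S_{j-1}+W_j\big). \tag{6}
$$

*Here $\mathcal I$ ranges over all families, possibly empty, of disjoint integer intervals $[i,j]$ with $0\le i<j\le k$.*

**Proof.** Expand (5) as a maximum over sequences of the two states $d$ and $z$ that end in $d$. A maximal run in $z$ is entered at a block $i$, or initially if $i=0$, and is left at a block $j>i$. It contributes the displayed term. □

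## 4. A Quasi-Polynomial Time Approximation Scheme for SEERP: QPTAS-SEER

The algorithm repeatedly joins pairs of subroutes and keeps one cheapest subroute of each type. We may assume that $1/\epsilon$ is a positive integer. Set

$$
L=\lceil\log_2N\rceil,\qquad\gamma=\frac{\epsilon}{100L^2},\qquad\Lambda=8L+11,\qquad\zeta=2^{-\Lambda},\qquad K=\frac{10^6\Lambda^3}{\gamma^2}.
$$

Define $\delta$ and $m$ by

$$
e^{-\delta}=1-\frac{\gamma}{720K},\qquad m=\left\lceil\frac{720K(\Lambda+3)}{\gamma}\right\rceil.
$$

We use the following consequences:

$$
\delta K\le\frac\gamma{360},\qquad e^{-m\delta}\le\frac\zeta8,\qquad e^{-\Lambda}\le\zeta\le2^{-11}N^{-8},\qquad m=O(L^{10}/\epsilon^3). \tag{7}
$$

Round every positive slope up to a power of $1+\epsilon/3$. This leaves $r=O(L/\epsilon)$ prices, with $\pi_r\le2N$. The resulting objective $\hat\Gamma$ satisfies $\Gamma\le\hat\Gamma\le(1+\epsilon/3)\Gamma$.

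We call the original demand $x$ and the demands $x^0,\dots,x^{r-1}$ from (4) the *profiles*. Within each profile, the demands along a walk are independent integers in $[-N,N]$.

### 4.1. Signatures

Fix a profile and a walk, and let $Y$ be one of the four entries of its random summary. We represent it as

$$
Y=Q_Y(Z_Y),
$$

where $Q_Y$ is nondecreasing and integer valued, and $Z_Y$ has the Laplace density $\omega(z)=e^{-|z|}/2$.

Explicitly, let $F$ and $\Omega$ be the distribution functions of $Y$ and of the Laplace law. Put $Q_Y(z)=\min\{u:F(u)\ge\Omega(z)\}$. Given the summary, draw $\Omega(Z_Y)$ uniformly from $(F(Y-1),F(Y))$, independently for the four entries.

The *cells* are the $2m$ intervals $[j\delta,(j+1)\delta)$ with $-m\le j<m$. Their endpoints are the *grid points*. Equal steps on this scale correspond to geometrically spaced tail probabilities.

**Definition 2 (Signature).** The signature of a walk in a profile records:

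1. the value of each $Q_Y$ at every grid point;
2. each $\mathbb E[Y\,\mathbf 1\{Z_Y\in T\}]$, for every cell $T$, rounded down to a multiple of $\zeta/(2m)$;
3. the probability that $(Z_I,Z_U,Z_W,Z_S)$ lies in each product of four cells, rounded down to a multiple of $\zeta/(2(2m)^4)$.

There are $2^{O(m^4\log(mN))}$ possible signatures. The joint distribution of the summary has $N^{O(1)}$ atoms and can be computed arc by arc. The values of $\Omega$ at grid points are rational. Thus a signature can be computed exactly in time polynomial in $N$ and $m$.

### 4.2. QPTAS-SEER Algorithm

The *type* of a walk consists of its endpoints, its number of arcs, and its signatures in all profiles.

**Algorithm 1** (QPTAS-SEER($G,O,D,B,H,N,\epsilon$))

1. Construct the profiles, and set $\mathcal F_0\leftarrow A$.
2. **For** $p=1,\dots,L$:
   - Let $\mathcal C_p$ contain $\mathcal F_{p-1}$ and every walk with at most $H$ arcs that is a concatenation of two members of $\mathcal F_{p-1}$.
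   - Compute the type of each member of $\mathcal C_p$.
   - Let $\mathcal F_p$ contain one walk of minimum $c$ from each type occurring in $\mathcal C_p$.
3. **Output** the set $\mathcal F$ of walks in $\mathcal F_L$ from $O$ to $D$.

The algorithm stores actual walks and computes each signature from the true distributions on the walk.

### 4.3. Properties of QPTAS-SEER

Lemma 4 couples two walks with the same signature. Lemma 5 shows that sums remain close under this coupling, with a relative error independent of the number of summands. Lemma 6 passes from sums to the deficit.

Call integer random variables $Y=Q(Z)$ and $Y'=Q'(Z')$ *matched* if $Z$ and $Z'$ are Laplace, $Q$ and $Q'$ are bounded, nondecreasing, and integer valued, and:

- **(M1)** $Q$ and $Q'$ agree at the grid points;
- **(M2)** $\big|\mathbb E[Y\mathbf 1\{Z\in T\}]-\mathbb E[Y'\mathbf 1\{Z'\in T\}]\big|\le\zeta/(2m)$ for each cell $T$;
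- **(M3)** $Z$ and $Z'$ lie in a common cell with probability at least $1-\zeta$.

**Lemma 4.** *The summaries of two walks with the same signature can be coupled so that all four pairs of corresponding entries are matched.*

**Proof.** Conditions (M1) and (M2) follow from Definition 2. Let $p_T$ and $p'_T$ be the probabilities of a product $T$ of four cells for the two walks. Then

$$
\sum_T\min\{p_T,p'_T\}\ge1-4e^{-m\delta}-\zeta/2\ge1-\zeta.
$$

Take a maximal coupling of the two product cells, treating the complement of all product cells as one extra value. Then sample each side from its conditional distribution. This gives (M3). □

We use two standard inequalities (Boucheron, Lugosi, and Massart 2013).

- **Bernstein.** If independent centered variables have absolute value at most $b$ and total variance at most $v$, their sum exceeds $u>0$ with probability at most $\exp(-u^2/(2v+2bu/3))$.
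- **Chernoff.** If a sum of independent variables in $[0,1]$ has mean $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 5.** *Let $(Y_i,Y_i')$, $1\le i\le k\le N$, be independent matched pairs. Put $Y=\sum_iY_i$ and $Y'=\sum_iY'_i$. For every real $t$,*

$$
\Pr[\max\{Y,Y'\}>t]\le(1+\gamma)\Pr[Y>t]+6N\zeta.
$$

**Proof.** Subtracting an integer from both members of each pair, we may assume that $Q_i(0)=0$. Then 0 is a median of $Y_i$. Define

$$
f(\sigma)=\sum_i\mathbb E\min\{1,Y_i^2/\sigma^2\}.
$$

If $f(1)\ge K$, choose $\sigma\ge1$ with $f(\sigma)=K$, which is possible by continuity. Call this the *spread case*. Otherwise set $\sigma=1/2$. By integrality, $f(\sigma)=f(1)<K$ in that case.

Let $a_i$ be the smallest grid point with $Q_i(a_i)\ge-\sigma$, and let $b_i$ be the largest with $Q_i(b_i)\le\sigma$. Then $a_i\le0\le b_i$. Put $M_i=[a_i,b_i)$. By (M1), both $|Q_i|$ and $|Q'_i|$ are at most $\sigma$ on $M_i$.

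If $b_i<m\delta$, then $Z_i\ge b_i+\delta$ implies $Y_i>\sigma$. The corresponding statement holds at $a_i$. Hence $\Pr[Z_i\notin M_i]\le e^\delta\Pr[|Y_i|>\sigma]+\zeta$, and

$$
\sum_i\Pr[Z_i\notin M_i]\le2K. \tag{8}
$$

*Step 1: errors on small values cancel.* Let

$$
E_i=Y_i'\mathbf 1\{Z'_i\in M_i\}-Y_i\mathbf 1\{Z_i\in M_i\}.
$$

Outside the spread case, every $E_i$ is zero by integrality. In the spread case, $|E_i|\le2\sigma$, and (M2) gives $|\mathbb EE_i|\le\zeta$.

Consider a cell $[z,z+\delta)\subseteq M_i$ with $z\ge0$. If it contains both $Z_i$ and $Z_i'$, then

$$
E_i^2\le\big(Q_i(z+\delta)-Q_i(z)\big)^2\le Q_i(z+\delta)^2-Q_i(z)^2.
$$

The cell has probability $(e^\delta-1)\Pr[Z_i\ge z+\delta]\le2\delta\Pr[Z_i\ge z+\delta]$. Summing over these cells and telescoping bounds their contribution to $\mathbb EE_i^2$ by

$$
2\delta\,\mathbb E\big[\min\{Y_i^2,\sigma^2\}\mathbf 1\{Z_i\ge0\}\big].
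$$

Negative cells are symmetric. Failure of the event in (M3) contributes at most $4\sigma^2\zeta$. Thus

$$
\sum_i\mathbb EE_i^2\le(2\delta K+4k\zeta)\sigma^2\le\sigma^2.
$$

Bernstein's inequality, with $b=3\sigma$ and $u=3\Lambda\sigma$, gives

$$
\Pr\Big[\sum_iE_i>4\Lambda\sigma\Big]\le\zeta. \tag{9}
$$

*Step 2: errors on large values are absorbed by a change of variables.* Define

$$
\chi_i(z)=\big(1-\operatorname{dist}(z,\mathbb R\setminus M_i)\big)^+,\qquad T_i(z)=z+\delta\chi_i(z),\qquad Y^\sharp=\sum_iQ_i(T_i(Z_i)).
$$

Then $Y^\sharp\ge Y$. Suppose that $Z_i$ and $Z_i'$ share a cell. If it lies in $M_i$, then $Y_i'=Y_i+E_i$. Otherwise $E_i=0$, and (M1) gives $Y_i'\le Q_i(Z_i+\delta)=Q_i(T_i(Z_i))$.

Set $\lambda=4\Lambda\sigma$ in the spread case and $\lambda=0$ otherwise. By (M3) and (9),

$$
\Pr[\max\{Y,Y'\}>t]\le\Pr[Y^\sharp>t-\lambda]+(k+1)\zeta. \tag{10}
$$

Each $T_i$ is an increasing, piecewise linear bijection with slopes at least $1-\delta$. Almost everywhere,

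$$
\omega(z)\le e^{3\delta\mathbf 1\{\chi_i(z)>0\}}\,\omega(T_i(z))\,\frac{dT_i}{dz}(z).
$$

Let $\nu$ count the indices with $\chi_i(Z_i)>0$. A unit shift changes $\omega$ by at most a factor $e$, so (8) gives $\mathbb E\nu\le2eK$. Therefore

$$
\Pr[\nu>12K]\le\exp\big((e-1)2eK-12K\big)\le\zeta.
$$

On the event $\nu\le12K$, change variables by $(T_1,\dots,T_k)$. Since $36\delta K\le\gamma/10$, we obtain

$$
\Pr[Y^\sharp>t-\lambda]\le e^{\gamma/10}\Pr[Y>t-\lambda]+\zeta. \tag{11}
$$

Outside the spread case, (10) and (11) finish the proof.

*Step 3: the spread of $Y$ absorbs the shift $\lambda$.* Let $\kappa(u)=\max\{-1,\min\{1,u/\sigma\}\}$, and put

$$
\psi_i(u)=\kappa(u)-\mathbb E\kappa(Y_i),\qquad v=\sum_i\operatorname{Var}\kappa(Y_i).
$$

Because 0 is a median, Cauchy–Schwarz gives $(\mathbb E\kappa(Y_i))^2\le\mathbb E[\kappa(Y_i)^2]/2$. Hence $K/2\le v\le K$.

Set $\theta=32\Lambda/K$. Let $\tilde Y_i$ have density $1+\theta\psi_i$ with respect to the law of $Y_i$. This density is positive and nondecreasing. We can therefore couple $\tilde Y_i\ge Y_i$, independently over $i$. Put $\tilde Y=\sum_i\tilde Y_i$.

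The differences $\kappa(\tilde Y_i)-\kappa(Y_i)$ lie in $[0,2]$ and have total mean $\theta v\ge16\Lambda$. By Chernoff's inequality, their sum exceeds $8\Lambda$ except with probability $\zeta$. Each difference is at most $(\tilde Y_i-Y_i)/\sigma$. Thus

$$
\Pr[Y>t-\lambda]\le\Pr[\tilde Y>t]+\zeta. \tag{12}
$$

The likelihood ratio of $(\tilde Y_i)_i$ to $(Y_i)_i$ at a point $(u_i)_i$ is at most $\exp(\theta\sum_i\psi_i(u_i))$. The sum $\sum_i\psi_i(\tilde Y_i)$ has mean $\theta v\le32\Lambda$ and variance at most $2K$. By Bernstein's inequality with $b=2$, it exceeds $32\Lambda+3\sqrt{K\Lambda}$ with probability at most $\zeta$. Moreover,

$$
\theta\big(32\Lambda+3\sqrt{K\Lambda}\big)=\frac{1024\Lambda^2}{K}+\frac{96\Lambda^{3/2}}{\sqrt K}\le\frac\gamma{10}.
$$

It follows that

$$
\Pr[\tilde Y>t]\le e^{\gamma/10}\Pr[Y>t]+\zeta. \tag{13}
$$

Combining (10)–(13) gives a factor $e^{\gamma/5}\le1+\gamma$ and an additive term of at most $(k+5)\zeta\le6N\zeta$. □

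We cannot apply Lemma 5 to every interval in (6) and add the errors, because one shortage may be witnessed by many intervals. Instead, we split the intervals into dyadic pieces. Each error is then charged to the growth of the deficit near its piece, so that the charges telescope.

**Lemma 6 (Replacement Principle).** *Let $P=P_1\cdots P_k$ and $P'=P'_1\cdots P'_k$ be walks with at most $N$ arcs. Suppose that each $P_i$ has the same number of arcs as $P_i'$ and the same signature in a fixed profile. Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $0\le\varphi(u)\le u$. For every initial SOC, the deficits in this profile satisfy*

$$
\mathbb E\varphi(\Delta(P'))\le e^{21\gamma L}\Big(\mathbb E\varphi(\Delta(P))+294LN^4\zeta\Big).
$$

**Proof.** Couple the summaries of $P_i$ and $P'_i$ by Lemma 4, independently over $i$.

*Dyadic pieces.* A dyadic interval is a set of integers of the form $[a2^p,(a+1)2^p)$. For an interval $[i,j]$ in (6), let $o$ be the integer in $[i+1,j]$ divisible by the largest power of two.

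The binary expansion of $o-i-1$ splits $[i+1,o)$ into dyadic *left pieces* of strictly increasing lengths. The binary expansion of $j-o$ splits $[o,j)$ into dyadic *right pieces* of strictly decreasing lengths. Consequently,

$$
i\ge\min J-|J|\ \text{ for a left piece }J,\qquad j\le\max J+|J|\ \text{ for a right piece }J. \tag{14}
$$

*Slots.* Rewrite (6) as an expression in variables that we call *slots*.

- For each $1\le i\le k$, there are slots $I_i$, $U_i$, and $W_i$, each with support $\{i\}$.
- For each dyadic $J\subseteq[1,k]$, there are a left slot and a right slot. Both have support $J$ and initial value $\sum_{i\in J}S_i$.

An interval $[i,j]$ uses $U_i$, $W_j$, and the appropriate slots of its pieces. The term $U_0$ remains a constant.

To *raise* a slot is to replace its value by the maximum of its values for $P$ and $P'$. Initially the expression equals $\Delta(P)$. After all slots have been raised, it is at least $\Delta(P')$. By the bounds on summaries, it always lies in $[0,7N^2]$.

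We raise the slots in rounds. There is one round for each of $I$, $U$, and $W$. For each dyadic length, there is one round for the left slots and one for the right slots. The number of rounds is at most $2L+5\le7L$.

Let $\Delta_0$ and $\Delta_1$ be the values of the expression before and after a round. We claim that

$$
\mathbb E\varphi(\Delta_1)-\mathbb E\varphi(\Delta_0)\le2\gamma\,\mathbb E\varphi(\Delta_1)+42N^4\zeta. \tag{15}
$$

Since $(1-2\gamma)^{-1}\le e^{3\gamma}$, iterating (15) proves the lemma.

*One round.* Consider a round for $I$, for $W$, or for right slots. Its supports are consecutive intervals of a common length $\ell$. Raise them from left to right.

Let $\Delta_1(u)$ be the expression at the end of the round, restricted to the terms $I_i$ with $i\le u$ and the intervals contained in $[0,u]$. It is nonnegative and nondecreasing in $u$, and equals $\Delta_1$ for $u\ge k$.

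Consider the moment when the slot with support $J$ is raised from $Y$ to $Y^*=\max\{Y,Y'\}$. Write $\Phi(s)$ for the whole expression at that moment when this slot has value $s$. Put

$$
\alpha=\Delta_1(\min J-1).
$$

The slots occurring in $\alpha$ already have their end-of-round values, and they depend only on blocks to the left of $J$. We will find a quantity $\beta$, determined by the block pairs outside $J$, such that

$$
\varphi(\Phi(Y^*))-\varphi(\Phi(Y))\le\varphi(\max\{\alpha,\beta+Y^*\})-\varphi(\max\{\alpha,\beta+Y\}) \tag{16}
$$

and

$$
\max\{\alpha,\beta+Y\}\le\Delta_1(\max J+\ell). \tag{17}
$$

For a slot $I_i$, take $\beta=\alpha$. Here $Y\ge0$, and $\Phi(s)-s$ is independent of $s$ and at least $\alpha$. Concavity gives (16), and (17) is immediate.

For any other slot, we may assume that some interval uses it. Among families that use the slot, choose one of maximum value, breaking ties in a fixed order. Exactly one of its intervals, say $[i,j]$, uses the slot.

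In every family that uses the slot, all other slots used by its intervals have supports disjoint from $J$. The slot itself and the terms $I_t$ contribute equally to all these families. The choice of family therefore depends only on block pairs outside $J$.

Define two quantities from the chosen family.

- Let $\beta$ be $\sum_{t<\min J}I_t$ plus the values of its intervals up to and including $[i,j]$, omitting the slot itself.
- Let $\varrho$ be $\sum_{t\ge\min J}I_t$ plus the values of its later intervals.

Then $\beta$ is determined by block pairs outside $J$, and $\varrho\ge0$ by maximality. We have

$$
\Phi(s)=\max\{A_0,\ \beta+s+\varrho\},
$$

where $A_0$ is the best total among families that do not use the slot. Combining the family defining $\alpha$ with the later intervals shows that $A_0\ge\alpha+\varrho$.

Lowering $A_0$ to $\alpha+\varrho$ can only increase $\varphi(\Phi(Y^*))-\varphi(\Phi(Y))$. By concavity, so can subtracting $\varrho$ from both arguments afterward. This proves (16). Inequality (17) holds because $j\le\max J+\ell$, by (14) or because the slot is $W_j$.

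Now condition on all block pairs outside $J$. The function

$$
\Psi_J(s)=\varphi(\max\{\alpha,\beta+s\})-\varphi(\alpha)
$$

is then fixed, nonnegative, and nondecreasing. It is at most $7N^2$ on the possible values of the slot. The pair $(Y,Y')$ is independent of the conditioning and is a sum of independent matched pairs. Integrating Lemma 5 over the level sets of $\Psi_J$, and then removing the conditioning, gives

$$
\mathbb E\big[\Psi_J(Y^*)-\Psi_J(Y)\big]\le\gamma\,\mathbb E\Psi_J(Y)+42N^3\zeta. \tag{18}
$$

By (17), for every realization,

$$
\sum_J\Psi_J(Y)\le\sum_J\Big(\varphi\big(\Delta_1(\max J+\ell)\big)-\varphi\big(\Delta_1(\min J-1)\big)\Big)\le2\varphi(\Delta_1),
$$

where $Y$ denotes the original value of the slot in each term. The last inequality holds because each index lies in at most two of the ranges $[\min J,\max J+\ell]$.

A round has at most $N$ slots. Summing (16) and applying (18) therefore proves (15). Rounds for $U$ and for left slots are the mirror image: raise from right to left, use suffixes in place of prefixes, and apply the first part of (14). □

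**Theorem 3.** *Consider an instance of SEERP as in Section 2, with independent traversals and with $N$ bounding the input length, $H$, and the magnitudes of the integer data. For $0<\epsilon\le1$, QPTAS-SEER runs deterministically in time $2^{(\log N/\epsilon)^{O(1)}}$. For every route $P$, its output contains a route $P'$ satisfying (1), simultaneously for all initial charges $C$.*

**Proof.** We first bound the running time. There are at most $N^3\,2^{O((r+1)m^4\log(mN))}$ types, which is $2^{(\log N/\epsilon)^{O(1)}}$ by (7). Each of the $L$ iterations processes at most quadratically many candidates. Each candidate takes time polynomial in $N$, $m$, and $r$.

We next prove the guarantee. Write $P^{(0)}=P$ as a concatenation of at most $2^L$ members of $\mathcal F_0$. Suppose that $P^{(p-1)}$ is a concatenation of at most $2^{L-p+1}$ members of $\mathcal F_{p-1}$. Group them into consecutive pairs, with possibly one left over. Each group belongs to $\mathcal C_p$. Replace it by the representative of its type in $\mathcal F_p$, and call the result $P^{(p)}$.

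This is a route with the same number of arcs, and $c(P^{(p)})\le c(P^{(p-1)})$. After $L$ steps, $P'=P^{(L)}$ is a single member of $\mathcal F$.

Lemma 6 applies at every step and in every profile. Using (7) and $L\le N$,

$$
\mathbb E\varphi(\Delta(P'))\le e^{21\gamma L^2}\Big(\mathbb E\varphi(\Delta(P))+294L^2N^4\zeta\Big)\le\Big(1+\frac\epsilon3\Big)\mathbb E\varphi(\Delta(P))+\frac1{2N^2}.
$$

For the original demands, $\varphi(u)=\min\{u,1\}$ gives the claim for $R$. For the other profiles, take $\varphi(u)=u$ and apply Lemma 2. Since $\pi_r\le2N$,

$$
\Gamma(P')\le\hat\Gamma(P')\le\Big(1+\frac\epsilon3\Big)\hat\Gamma(P)+\frac{\pi_r}{2N^2}\le(1+\epsilon)\Gamma(P)+\frac1N.\qquad\square
$$

## 5. Applications

By Section 3.1, every route in $\mathcal F$ can be evaluated exactly. Selecting the best one gives the following result.

**Corollary 1.** *Under the assumptions of Theorem 3 and within its time bound, one can find:*

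1. *a route with expected gasoline at most $(1+\epsilon)\min\Gamma+1/N$;*
2. *a route with risk at most $(1+\epsilon)\min R+1/N$;*
3. *for any attainable risk bound $\alpha$, a route with risk at most $(1+\epsilon)\alpha+1/N$ whose planned gasoline is at most $\min\{c(P):R(P)\le\alpha\}$.*

The same result applies to time windows. Suppose that each node $v$ has an integer window $[e_v,l_v]\subseteq[0,B]$, arcs have nonnegative integer costs, and travel times are independent nonnegative integers with explicit distributions. The vehicle leaves at time zero and waits whenever it arrives early.

**Corollary 2.** *For walks with at most $H$ arcs, parts 2 and 3 of Corollary 1 hold with $R$ the probability of missing at least one window and $c$ the total arc cost. Here $N$ also bounds all travel times and costs.*

**Proof.** Let the depth of discharge $B-b$ represent the time, and set $C=B$. Replace an arc into $v$ with travel time $\tau$ by four arcs with demands

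$$
\tau,\qquad B-l_v,\qquad-(B-l_v)-e_v,\qquad e_v.
$$

Put the cost on the first of them. Starting at time $u$, these arcs overdraw the battery exactly when $u+\tau>l_v$. Otherwise they leave depth of discharge $\max\{u+\tau,e_v\}$. Apply Corollary 1 with route bound $4H$. □

Some dependence between arcs can also be allowed. Suppose that a common condition, such as payload or weather, takes $s$ values, and that traversals are independent given this condition. Use a separate set of profiles for each value, and average the inequalities in the proof of Theorem 3. Guarantee (1) is unchanged, and the exponent in the running time is multiplied by $s$.

## 6. Conclusion

Choosing a PHEV route before its demands are known is strongly NP-hard. With independent traversals and polynomially bounded route lengths and integer data, it can nevertheless be approximated in quasi-polynomial time, within a factor $1+\epsilon$ and an inverse-polynomial additive term. The result allows regenerative braking, an exact battery capacity, and convex engine costs. For the risk objective, a polynomial time scheme would imply FPT = W[1].

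The exponent in our running time is large, so the algorithm establishes approximability and is not intended for implementation.

Three questions remain open. First, Theorem 2(a) concerns risk, and expected gasoline might admit a polynomial time scheme with the same additive term. Second, we do not know whether the risk guarantee is attainable in quasi-polynomial time when energies are written in binary. Third, with several engine prices, our power split uses the realized demands of the whole route. We have not proved the analogous guarantee for a controller that learns them one arc at a time.
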